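# Matching Two Lovász–Schrijver Rounds Can Take Linearly Many Lift-and-Project Rounds on the Stable Set Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balas, Ceria and Cornuéjols observed that, on the fractional stable set polytope, one round of their lift-and-project cuts gives the same relaxation as one round of the linear procedure of Lovász and Schrijver. We ask how many lift-and-project rounds are needed to match two Lovász–Schrijver rounds. In the worst case the answer is of order $n$, the number of vertices: there are graphs of bounded degree whose stable set polytope has a facet of Lovász–Schrijver rank 2 and lift-and-project rank $\Omega(n)$. We also construct graphs on which two Lovász–Schrijver rounds give the whole stable set polytope, while lift-and-project needs $\log_2 n+O(1)$ rounds. This disproves the conjecture of Lipták and Tunçel that the two ranks of a graph are equal, and determines all pairs of values that they can take. We give a counterexample with 13 vertices.

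**Key Words:** Lift-and-project, matrix cuts, stable set polytope, rank of an inequality.

## 1 Introduction

A relaxation $K$ of a 0-1 program can be tightened by multiplying its constraints by $x_j$ and $1-x_j$, linearizing, and projecting. Balas, Ceria and Cornuéjols [BCC91] do this for one variable at a time and obtain a polytope $P_j(K)$. A full round of their cuts gives $P(K):=\bigcap_j P_j(K)$. Lovász and Schrijver [LS91] treat all variables together and obtain a polytope $N(K)\subseteq P(K)$. The only difference is that $N$ identifies the product $x_ix_j$ arising from the multiplier $x_i$ with the product $x_jx_i$ arising from the multiplier $x_j$.

Giving up this symmetry is what makes lift-and-project cuts cheap, so it is natural to ask what is lost. It is noted in [BCC91] that the inclusion $N(K)\subseteq P(K)$ can be strict. However, Proposition 2.15 of that paper shows that equality holds for the fractional stable set polytope of every graph.

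Lipták and Tunçel [LT03], who write $N_0$ for $P$, conjectured that this equality persists in all later rounds. They also made the weaker Rank Conjecture: on every graph, the two procedures need the same number of rounds to reach the stable set polytope. Au and Tunçel [AT09] refuted the first conjecture with graphs on seven vertices. Au [A08] verified the Rank Conjecture for graphs with at most eight vertices, and as far as we know it has remained open. The $N$-rank has also been compared on webs with the disjunctive rank of [BCC91], which is only an upper bound on the number of rounds of $P$; see [BEM15].

These results leave open whether a few extra rounds of $P$ always compensate for the lack of symmetry. In this paper we ask how many rounds of $P$ it takes to match the second round of $N$. We construct graphs with $n$ vertices and maximum degree at most 7 whose stable set polytope has a facet produced by two rounds of $N$, but only by $\Omega(n)$ rounds of $P$. Up to the constant factor this is the widest possible gap, since the first rounds coincide and $n$ rounds of $P$ always suffice.

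This linear gap concerns a single facet. For the whole polytope, the same construction gives graphs on which $N$ needs two rounds and $P$ needs $\log_2 n+O(1)$. Hence the Rank Conjecture is false, and the $P$-rank of a graph is not bounded by any function of its $N$-rank.

Our facet is a sum of small quadratic inequalities, one for each node of a directed network. Each arc contributes a product at its tail and the opposite product at its head. With symmetry these terms cancel at once. Without it, the facet cannot be derived until enough variables have been fixed to break the network into pieces.

Two familiar ideas enter the proofs. One is the gluing of distributions along a tree, which underlies the exactness of the Sherali–Adams hierarchy for bounded treewidth [WJ04]; see also [BO04]. The other is the use of an adversary on an expander to bound a rank from below, as in [BGHMP06].

Section 2 recalls the two procedures and develops one tool for each. Section 3 describes the construction, states the main results and proves them. Section 4 presents the graph on 13 vertices and some open questions.

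## 2 Convexification With and Without Symmetry

### 2.1 The two procedures

We write $x(j)$ for a coordinate of a vector $x$, and $x(A):=\sum_{j\in A}x(j)$. The $j$-th unit vector is $e(j)$. For a polytope $K\subseteq[0,1]^n$, define

$$P_j(K):=\operatorname{conv}\{x\in K: x(j)\in\{0,1\}\},\qquad P(K):=\bigcap_{j=1}^n P_j(K).$$

A point $x\in K$ lies in $P(K)$ if and only if there is an $n\times n$ matrix $Y$ whose rows $Y_j$ satisfy

$$Y(j,j)=x(j),\qquad Y_j\in x(j)K,\qquad x-Y_j\in(1-x(j))K,\qquad j=1,\dots,n. \tag{1}$$

The polytope $N(K)$ consists of those $x\in K$ for which (1) has a *symmetric* solution $Y$. Both operators are monotone and keep all 0-1 points of $K$.

Let $P^k$ and $N^k$ denote the iterates. The *$P$-rank* of an inequality is the least $k$ for which it is valid for $P^k(K)$. Its *$N$-rank* is defined in the same way.

For a graph $G=(V,E)$, let $S(G)$ be the convex hull of the incidence vectors of the stable sets, and let

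$$FS(G):=\{x\in[0,1]^V: x(i)+x(j)\le 1 \text{ for all } ij\in E\}.$$

For inequalities valid for $S(G)$, ranks always refer to $K=FS(G)$. We write $r_P(G)$ for the least $k$ with $P^k(FS(G))=S(G)$, and define $r_N(G)$ likewise. Clearly $r_N(G)\le r_P(G)$. We use the following known facts.

**Theorem 2.1** [LS91, BCC91] *The polytopes $P(FS(G))$ and $N(FS(G))$ coincide. They consist of the points of $FS(G)$ that satisfy $x(C)\le(|C|-1)/2$ for every odd cycle $C$.*

**Lemma 2.2** [LS91, LT03] *Let $r$ be either $r_P$ or $r_N$.*

*(i) For every vertex $j$, $r(G\setminus j)\le r(G)\le r(G\setminus j)+1$.*

*(ii) If $G$ is the union of graphs $G_1,G_2$ with at most one common vertex, then $r(G)=\max\{r(G_1),r(G_2)\}$.*

*(iii) The complete graph on $k+2$ vertices has $r=k$.*

### 2.2 Points that survive a round of $P$

Let $X$ be a nonempty set of 0-1 points. Let $L(X)$ be the linear space spanned by the differences of points of $X$. For a vector $d$, define

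$$B(X,d):=\{z+\lambda d: z\in\operatorname{aff}X,\ \lambda>0\}.$$

This set grows with $X$, and it depends on $d$ only modulo $L(X)$. If an inequality is tight on $X$ and its left-hand side increases along $d$, then every point of $B(X,d)$ violates it.

The next lemma is our tool for lower bounds. It is in the spirit of the analysis of the $P$-rank by vertex deletion and contraction in [LT03].

**Lemma 2.3** *Let $X\subseteq K$. Suppose that for every $j$, the set $K\cap B(X,d)$ contains a point whose $j$-th coordinate is 0 or 1. Then $P(K)\cap B(X,d)\ne\emptyset$.*

**Proof.** The barycenter $\bar x$ of $X$ lies in the relative interior of $\operatorname{conv}X$. Fix $j$, and let $y=z+\lambda d$ be the point given by the hypothesis. Then $P_j(K)$ contains both $y$ and $\operatorname{conv}X$. For all small $\theta>0$, the point

$$z':=\bar x+\frac{\theta}{1-\theta}(\bar x-z)$$

lies in $\operatorname{conv}X$. Hence $\theta y+(1-\theta)z'=\bar x+\theta\lambda d$ lies in $P_j(K)$. As there are finitely many $j$, we have $\bar x+\varepsilon d\in P(K)$ for all small $\varepsilon>0$. ∎

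As an illustration, we show that a large gap is easy to obtain when $K$ is unrestricted.

**Proposition 2.4** *For $m\ge2$, let $K$ consist of the points $(x,y)\in[0,1]^m\times[0,1]^m$ such that*

$$\sum_i x(i)=1,\qquad \sum_j y(j)\le 1+m(1-x(i)),\quad i=1,\dots,m.$$

*Then $N(K)$ is the integer hull of $K$, while $P^{m-2}(K)$ is not.*

**Proof.** The integer hull is obtained by adding the inequality $\sum_j y(j)\le1$. Multiplying the equation by $y(j)$ and the $i$-th inequality by $x(i)$ gives the linearizations of

$$y(j)=\sum_i y(j)x(i),\qquad \sum_j x(i)y(j)\le x(i).$$

With symmetry, these imply $\sum_j y(j)\le1$.

For $A,A'\subseteq\{1,\dots,m\}$, let $B_{A,A'}$ consist of the points with $x$ supported on $A$, $y$ supported on $A'$, $x(A)=1$ and $y(A')>1$. This is $B(X,d)$ for $X=\{(e(i),e(j)):i\in A,\ j\in A'\}$ and $d=(0,e(j))$, for any $j\in A'$.

We claim that $B_{A,A'}$ meets $P^k(K)$ whenever $|A|,|A'|\ge k+2$. For $k=0$, set two coordinates of $x$ to $1/2$ and two coordinates of $y$ to 1. For the inductive step, any given coordinate can be forced to 0 by removing one index from $A$ or $A'$, so Lemma 2.3 applies. The case $k=m-2$ completes the proof. ∎

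This example rests on an equation with many terms. In $FS(G)$ no such constraint is available, and by Lemma 2.2(iii) a large clique would itself force a large $N$-rank. For graphs we need a different use of symmetry.

### 2.3 Gluing along a tree

**Theorem 2.5** *Let $G$ be the union of subgraphs $G_v$ indexed by the nodes of a tree $T$, and let $c_v$ be a vertex of $G_v$. Assume that*

*(a) for each vertex of $G$, the nodes $v$ such that $G_v$ contains it form a subtree of $T$;*

*(b) $V(G_u)\cap V(G_v)=\{c_u,c_v\}$ for every edge $uv$ of $T$;*

*(c) $r_P(G_v\setminus c_v)\le1$ for every node $v$.*

*Then $r_N(G)\le2$ and $r_P(G)\le\lfloor\log_2|T|\rfloor+2$, where $|T|$ is the number of nodes of $T$.*

**Proof.** Let $K:=N(FS(G))$ and $x\in N(K)$, and let $Y$ be a symmetric solution of (1). Fix a node $v$ and put $c:=c_v$. By (1),

$$x=x(c)\,x^1+(1-x(c))\,x^0,\qquad Y_c=x(c)\,x^1,$$

where $x^i\in K$ and $x^i(c)=i$. A term of weight zero is omitted.

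By Theorem 2.1 and (c), the restriction of $x^i$ to $G_v\setminus c$ is the mean of a random stable set of that graph. The vector $x^1$ vanishes on the neighbors of $c$, so when $i=1$ we may add $c$ to this set. Mixing the two cases gives a random stable set $I_v$ of $G_v$ with

$$\Pr[j\in I_v]=x(j),\qquad \Pr[c_v\in I_v \text{ and } j\in I_v]=Y(c_v,j),\qquad j\in V(G_v).$$

Let $uv$ be an edge of $T$. The distribution of a random subset of $\{c_u,c_v\}$ is determined by the probability of each element and the probability of both. Since $Y(c_u,c_v)=Y(c_v,c_u)$, the sets $I_u\cap\{c_u,c_v\}$ and $I_v\cap\{c_u,c_v\}$ have the same distribution.

Now root $T$ and draw the sets from the root downwards, each conditioned to agree with its parent on the two shared vertices. Every $I_v$ keeps its distribution. By (a) and (b), any two of the sets agree on all common vertices of their subgraphs. Every edge of $G$ lies in some $G_v$, so the union of the $I_v$ is a random stable set of $G$ with mean $x$. Hence $x\in S(G)$.

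We prove the second bound by induction on $|T|$. For $|T|=1$ it follows from (c) and Lemma 2.2(i). Otherwise choose $v$ so that each component of $T\setminus v$ has at most $|T|/2$ nodes. For a neighbor $u$ of $v$, let $G^u$ be the union of the subgraphs indexed by the component containing $u$.

The graph $G\setminus c_v$ is the union of $G_v\setminus c_v$ and the graphs $G^u\setminus c_v$. By (a) and (b), each $G^u\setminus c_v$ shares at most the vertex $c_u$ with the others. Lemma 2.2 and the induction hypothesis give

$$r_P(G)\le1+\max\{1,\ \max_u r_P(G^u)\}\le\lfloor\log_2|T|\rfloor+2.\qquad ∎$$

## 3 A Class of Facets of the Stable Set Polytope

### 3.1 The construction

Let $\Gamma$ be a connected simple graph with at least two vertices and maximum degree at most 3. We build a digraph $D$ with node set $W$, and from it a graph $G(\Gamma)$.

1. *For each edge of $\Gamma$, create a node of $D$, called a source.*

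2. *For each vertex of $\Gamma$ of degree at most 2, create one node, with an arc into it from each incident source. For each vertex $p$ of degree 3, create two nodes $p',p''$ and the arc $p'\to p''$. Two of the sources incident with $p$ send arcs to $p'$, and the third sends an arc to $p''$.*

3. *For each $v\in W$, create vertices $b_v$ and $c_v$ of $G(\Gamma)$. If $v$ is not a source, also create a vertex $a_v$. These vertices are said to belong to $v$.*

4. *For each $v\in W$, make the following sets into cliques:*
$$\{b_v,c_v\},\qquad Q_v:=\{a_v,b_v\}\cup\{c_w: v\to w\},\qquad R_v:=\{a_v\}\cup\{c_u:u\to v\}.$$
*For a source, omit $a_v$ and $R_v$. There are no other edges.*

Sources have out-degree 2. All other nodes have in-degree at most 2 and out-degree at most 1. Thus every clique in Step 4 has at most three vertices, and $G(\Gamma)$ has maximum degree at most 7. Note also that $D$ is acyclic and has at most one directed path between any two nodes.

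We study the inequality

$$\sum_{s\text{ source}}x(c_s)+\sum_{v\in W}x(Q_v)\le|W|. \tag{2}$$

All its coefficients are 1 or 2.

Its $P$-rank is bounded below by a variant of the tree-depth [NO06] of $\Gamma$, which we call the *depth* $\delta$. A graph with no vertices has depth 0. The depth of a disconnected graph is the largest depth of a component. For a connected graph $H$,

$$\delta(H):=1+\min_Z\delta(H\setminus Z),$$

where $Z$ consists of one vertex or of the two ends of one edge.

**Theorem 3.1** *Let $\Gamma$ be a connected simple graph with at least two vertices and maximum degree at most 3.*

*(i) Inequality (2) is valid for $S(G(\Gamma))$ and has $N$-rank at most 2.*

*(ii) If $\Gamma$ is a tree, then $r_N(G(\Gamma))\le2$.*

*(iii) Inequality (2) defines a facet of $S(G(\Gamma))$.*

*(iv) Inequality (2) has $P$-rank at least $\delta(\Gamma)$.*

Taking for $\Gamma$ an expander or a path gives our main results.

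**Corollary 3.2** *There is a constant $\gamma>0$ such that, for every sufficiently large multiple $n$ of 18, some graph with $n$ vertices and maximum degree at most 7 has a facet of its stable set polytope with $N$-rank 2 and $P$-rank at least $\gamma n$.*

**Corollary 3.3** *For every $m\ge3$ there is a graph $G$ with $5m-2$ vertices such that*

$$r_N(G)=2,\qquad \lfloor\log_2(m+1)\rfloor\le r_P(G)\le\log_2m+3.$$

**Corollary 3.4** *Let $k,\ell$ be nonnegative integers. A graph with $r_N(G)=k$ and $r_P(G)=\ell$ exists if and only if $k=\ell\le1$ or $2\le k\le\ell$.*

Corollary 3.2 also bears on cutting plane algorithms. Suppose an algorithm starts from $FS(G)$ and adds in each iteration any number of cuts, each valid for some $P_j$ of the current relaxation. This covers the general procedure of [BCC91, Section 3.1] without cut strengthening. After $t$ iterations the relaxation still contains $P^t(FS(G))$. If the objective is the left-hand side of (2), the algorithm therefore needs at least $\gamma n$ iterations on these graphs, however it selects its cuts.

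### 3.2 The upper bounds

Put $G:=G(\Gamma)$.

**Proof of Theorem 3.1(i).** Let $K:=N(FS(G))$ and $x\in N(K)$, and let $Y$ be a symmetric solution of (1). Write $Y(j,C):=\sum_{i\in C}Y(j,i)$. By Theorem 2.1, the inequality of every clique $C$ with at most three vertices is valid for $K$. Hence (1) gives

$$Y(j,C)\le x(j),\qquad x(C)-Y(j,C)\le1-x(j). \tag{3}$$

Take $j=c_v$. The first inequality of (3) with $C=\{b_v,c_v\}$ gives $Y(c_v,b_v)\le0$. If $v$ is a source, the second inequality with $C=Q_v$ then yields

$$x(c_v)+x(Q_v)\le1+\sum_{w:\,v\to w}Y(c_v,c_w). \tag{4}$$

If $v$ is not a source, we get (4) with the additional term $Y(c_v,a_v)$ on the right. The first inequality of (3) with $C=R_v$ bounds this term by $x(c_v)-\sum_{u:\,u\to v}Y(c_v,c_u)$. Therefore

$$x(Q_v)\le1+\sum_{w:\,v\to w}Y(c_v,c_w)-\sum_{u:\,u\to v}Y(c_v,c_u). \tag{5}$$

Add (4) over the sources and (5) over the other nodes. The left-hand side of (2) is then at most

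$$|W|+\sum_{u\to v}\bigl(Y(c_u,c_v)-Y(c_v,c_u)\bigr)=|W|.$$

So (2) is valid for $N^2(FS(G))$, which contains $S(G)$. ∎

Symmetry was needed only in the second round, and only for one pair of entries per arc of $D$.

**Proof of Theorem 3.1(ii).** If $\Gamma$ is a tree, so is the undirected graph $T$ underlying $D$. Let $G_v$ be the union of the cliques created for $v$ in Step 4.

The vertices $a_v$ and $b_v$ occur only in $G_v$. The vertex $c_v$ occurs in $G_v$ and in $G_u$ for the neighbors $u$ of $v$. This gives conditions (a) and (b) of Theorem 2.5.

The graph $G_v\setminus c_v$ is the clique $Q_v$ if $v$ is a source. Otherwise it is the union of the cliques $Q_v$ and $R_v$, which share only $a_v$. So (c) holds by Lemma 2.2, and Theorem 2.5 applies. ∎

### 3.3 Tight stable sets

From now on we identify stable sets with their incidence vectors. Let $\Pi$ be either the empty path or a directed path of $D$ that starts at a source. Define

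$$I(\Pi):=\{c_v:v\in\Pi\}\cup\{b_v:\text{ neither $v$ nor an out-neighbor of $v$ lies on }\Pi\}.$$

Since directed paths in $D$ are unique, no node has two in-neighbors or two out-neighbors on $\Pi$. It follows that $I(\Pi)$ is stable.

The set $I(\emptyset)=\{b_v:v\in W\}$ meets every $Q_v$. If $\Pi$ is nonempty, then $I(\Pi)$ contains $c_s$ for exactly one source $s$, and it meets every $Q_v$ except that of the last node of $\Pi$. In both cases (2) holds with equality.

For a node $w$ that is not a source, we need two more sets:

$$J_w:=(I(\emptyset)\setminus\{b_w\})\cup\{a_w\},\qquad J'_w:=(J_w\setminus\{b_u:u\to w\})\cup\{c_w\}.$$

Both are stable, meet every $Q_v$, and contain no $c_s$ with $s$ a source. So they too satisfy (2) with equality.

Call a nonempty set $U$ of vertices of $\Gamma$ *connected* if it induces a connected subgraph $\Gamma[U]$. Let $W(U)$ consist of the nodes created in Step 2 for the vertices of $U$, together with the sources whose edge has at least one end in $U$. This set is closed under taking in-neighbors, and it induces a weakly connected subdigraph of $D$.

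Let $X(U)$ consist of all sets $I(\Pi)$ with $\Pi\subseteq W(U)$, and all sets $J_w,J'_w$ with $w\in W(U)$. Its members differ from $I(\emptyset)$ only at vertices that belong to nodes of $W(U)$.

**Lemma 3.5** *Let $U$ be connected. Modulo $L(X(U))$, the vectors $e(b_v)$, $v\in W(U)$, are all congruent. Moreover, for every vertex $j$ belonging to a node of $W(U)$, $e(j)$ is congruent to a multiple of them.*

**Proof.** Let $w\in W(U)$ be a node that is not a source. Comparing $J_w$ with $I(\emptyset)$, and $J'_w$ with $J_w$, gives

$$e(a_w)\equiv e(b_w),\qquad e(c_w)\equiv\sum_{u:\,u\to w}e(b_u). \tag{6}$$

For a source $s\in W(U)$, comparing $I(\emptyset)$ with the set of the one-node path $s$ gives $e(c_s)\equiv e(b_s)$.

Now let $v\to w$ be an arc with both ends in $W(U)$. Choose a directed path $\Pi$ from a source to $v$; it lies in $W(U)$. Let $\Pi w$ be its extension to $w$.

By acyclicity, $b_w\in I(\Pi)$. If $u\ne v$ is another in-neighbor of $w$, then neither $u$ nor an out-neighbor of $u$ lies on $\Pi$, since otherwise there would be two directed paths from $u$ to $w$. So $b_u\in I(\Pi)$ as well. Consequently

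$$I(\Pi w)-I(\Pi)=e(c_w)-e(b_w)-\sum_{u\ne v:\ u\to w}e(b_u).$$

By (6), the right-hand side is congruent to $e(b_v)-e(b_w)$. Thus $e(b_v)\equiv e(b_w)$, and the lemma follows from the weak connectivity of $W(U)$. ∎

**Proof of Theorem 3.1(iii).** Apply Lemma 3.5 with $U$ the whole vertex set of $\Gamma$. It shows that $L(X(U))$ has codimension at most 1. Hence the stable sets satisfying (2) with equality span its hyperplane. Since $S(G)$ is full dimensional, (2) defines a facet. ∎

### 3.4 The lower bound

For connected $U$, put

$$B(U):=B(X(U),e(b_v)),\qquad v\in W(U).$$

By Lemma 3.5 this set does not depend on the choice of $v$. It has three properties.

- Every point of $B(U)$ violates (2).
- If $U'\subseteq U$ are both connected, then $B(U')\subseteq B(U)$. Indeed $X(U')\subseteq X(U)$, and the same node $v\in W(U')$ can be used for both sets.
- If a vertex $j$ belongs to a node outside $W(U)$, then every point of $B(U)$ has the same $j$-th coordinate as $I(\emptyset)$, which is 0 or 1.

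**Proof of Theorem 3.1(iv).** By the first property, it suffices to prove the following.

*Claim. If $U$ is connected and $\delta(\Gamma[U])\ge k+1$, then $P^k(FS(G))\cap B(U)\ne\emptyset$.*

We use induction on $k$. For $k=0$, choose a node $w\in W(U)$ that is not a source, and a directed path $\Pi$ from a source to $w$. Neither $I(\Pi)$ nor $J_w$ contains $b_w$. The only neighbor of $b_w$ in $I(\Pi)$ is $c_w$, and its only neighbor in $J_w$ is $a_w$. Therefore the point

$$\tfrac12I(\Pi)+\tfrac12J_w+\tfrac12e(b_w)$$

lies in $FS(G)\cap B(U)$.

Let $k\ge1$. Consider any vertex $j$ of $G$, and let $v$ be the node to which it belongs. If $v$ is a source, let $Z$ consist of the two ends of the corresponding edge of $\Gamma$. Otherwise let $Z$ consist of the vertex of $\Gamma$ for which $v$ was created.

The set $Z\cap U$ is empty, a single vertex, or the pair of ends of an edge of $\Gamma[U]$. By the definition of depth, $\Gamma[U\setminus Z]$ has a component of depth at least $k$. Let $U'$ be its vertex set. By the induction hypothesis, there is a point

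$$y\in P^{k-1}(FS(G))\cap B(U').$$

The second property gives $y\in B(U)$. Since $v\notin W(U')$, the third gives $y(j)\in\{0,1\}$.

As $j$ was arbitrary, Lemma 2.3 applies to $K=P^{k-1}(FS(G))$ and $X=X(U)$. This proves the claim. ∎

### 3.5 Expanders and paths

**Proof of Corollary 3.2.** We use the existence of cubic expanders [B88]. There is a constant $h>0$ such that, for every large even $m$, some simple cubic graph $\Gamma$ on $m$ vertices has at least $h|A|$ edges leaving each vertex set $A$ with $|A|\le m/2$. For such $\Gamma$, the digraph $D$ has $3m/2$ sources and $2m$ other nodes. So $G(\Gamma)$ has $n=9m$ vertices.

Put $\eta:=h/(3+h)$. Suppose all components of $\Gamma\setminus Z$ have at most $m/2$ vertices. Counting the edges that leave them gives $h(m-|Z|)\le3|Z|$, that is, $|Z|\ge\eta m$. Thus whenever $|Z|<\eta m$, the graph $\Gamma\setminus Z$ has a unique component $C(Z)$ with more than $m/2$ vertices.

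If $Z'$ is a set of vertices of $C(Z)$ and $|Z\cup Z'|<\eta m$, then $C(Z\cup Z')$ is a component of $C(Z)\setminus Z'$. By induction on $k$, it follows that $\delta(C(Z))\ge k+1$ whenever $|Z|+2k<\eta m$. Taking $Z=\emptyset$ gives

$$\delta(\Gamma)\ge\eta m/2=\eta n/18.$$

Theorem 3.1 now gives the result with $\gamma=\eta/18$. The $N$-rank is exactly 2 because, by Theorem 2.1, an inequality of $N$-rank at most 1 has $P$-rank at most 1. ∎

**Proof of Corollary 3.3.** Let $\Gamma$ be the path on $m$ vertices. Then $G(\Gamma)$ has $2(m-1)+3m=5m-2$ vertices.

Removing one vertex, or two adjacent ones, from a path with at least $2^k-1$ vertices leaves a path with at least $2^{k-1}-1$ vertices. Hence $\delta(\Gamma)\ge\lfloor\log_2(m+1)\rfloor\ge2$. Theorems 3.1 and 2.1 give the lower bound on $r_P$ and the equation $r_N=2$.

The upper bound on $r_P$ follows from Theorem 2.5, since the tree used in the proof of Theorem 3.1(ii) has $2m-1$ nodes. ∎

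**Proof of Corollary 3.4.** Necessity follows from $r_N\le r_P$ and Theorem 2.1, together with the fact that either rank is 0 exactly when $FS(G)=S(G)$. An edge and a triangle realize the pairs $(0,0)$ and $(1,1)$.

Let $2\le k\le\ell$. By Corollary 3.3 there is a graph with $r_N=2$ and $r_P\ge\ell$. Delete its vertices one at a time. By Lemma 2.2(i), we reach a graph with $r_P=\ell$ and $r_N\le2$. By Lemma 2.2(ii) and (iii), its disjoint union with the complete graph on $k+2$ vertices has $r_N=k$ and $r_P=\ell$. ∎

## 4 A Small Example

Corollary 3.3 with $m=7$ refutes the Rank Conjecture on 33 vertices. A smaller example arises from four complete graphs on four vertices, by the classical composition of $\alpha$-critical graphs that deletes an edge of one graph and splits a vertex of the next (see [LP86]).

Let $G^*$ consist of a vertex $c_0$, four disjoint triangles $\Delta_i=\{a_i,b_i,c_i\}$ for $i=1,\dots,4$, and the nine further edges

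$$c_0a_1,\quad c_0b_1,\quad c_0a_2,\quad c_1b_2,\quad c_1a_3,\quad c_2b_3,\quad c_2a_4,\quad c_3b_4,\quad c_3c_4.$$

Let $V$ be its vertex set.

**Theorem 4.1** *The graph $G^*$ has 13 vertices, $r_N(G^*)=2$ and $r_P(G^*)=3$.*

**Proof.** *Upper bounds.* Put $c_{-1}:=c_0$. Let $G_i$ be the subgraph induced by $\Delta_i\cup\{c_{i-2},c_{i-1}\}$, with distinguished vertex $c_{i-1}$. Consecutive subgraphs $G_i,G_{i+1}$ share exactly $\{c_{i-1},c_i\}$, and $G_i\setminus c_{i-1}$ is a triangle with at most one pendant edge. Theorem 2.5, applied with $T$ a path, gives $r_N(G^*)\le2$.

Deleting $c_1$ and $c_2$ leaves a chordal, hence perfect, graph with no clique of size 4. Such a graph has rank at most 1 by Theorem 2.1. So $r_P(G^*)\le3$ by Lemma 2.2(i).

*A facet.* A stable set of size 5 would contain $c_0$ and meet every $\Delta_i$. It would then contain $c_1,c_2,c_3$ in turn, and so could not meet $\Delta_4$. Thus $x(V)\le4$ is valid.

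Let $X$ be the set of stable sets of size 4, and work modulo $L(X)$. The stable sets $\{c_0,\dots,c_{i-1},b_{i+1},\dots,b_4\}$, $i=0,\dots,4$, give $e(c_i)\equiv e(b_{i+1})$ for $i=0,\dots,3$. In the stable set $\{b_1,\dots,b_4\}$ we may make any one of the following exchanges:

- replace $b_i$ by $a_i$, for $1\le i\le4$;
- replace $b_4$ by $c_4$;
- replace $b_i,b_{i+1}$ by $c_i,a_{i+1}$, for $1\le i\le3$.

These give $e(a_i)\equiv e(b_i)\equiv e(c_i)$ for $i=1,\dots,4$. So all 13 unit vectors are congruent, and $B(X,e(c_0))$ is the whole open halfspace $x(V)>4$.

*Lower bound.* Define two points $y,y'$ by the following table. All other coordinates are 0.

| Point | Value 1 | Value 2/3 | Value 1/3 |
|---|---|---|---|
| $y$ | $b_3,\ b_4$ | $a_2$ | $c_0,\ a_1,\ b_1,\ c_1,\ b_2$ |
| $y'$ | $c_0,\ c_1$ | $b_3$ | $c_2,\ c_3,\ a_4,\ b_4,\ c_4$ |

Both satisfy the edge inequalities and have coordinate sum $13/3$.

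The inequality of an odd cycle through a vertex of integer value follows from the edge inequalities. It therefore remains to check triangles and 5-cycles on the six fractional vertices. No such triangle contains the vertex of value $2/3$, and any five of the six values sum to at most 2. By Theorem 2.1, both points lie in $P(FS(G^*))$.

No coordinate is fractional in both $y$ and $y'$. Lemma 2.3 then shows that $P^2(FS(G^*))$ contains a point with $x(V)>4$. Hence $r_P(G^*)=3$, and Theorem 2.1 gives $r_N(G^*)=2$. ∎

Together with [A08], this places the order of a smallest counterexample to the Rank Conjecture between 9 and 13.

Two further questions remain. First, our lower bounds concern exact validity, and do not estimate by how much (2) is still violated after $k$ rounds of $P$. Second, we obtain a linear gap for a facet, but only a logarithmic gap for the whole polytope. We do not know whether a graph with $r_N(G)=2$ can have $r_P(G)$ of larger order than $\log n$. By Theorem 2.5, gluing polynomially many pieces along a tree cannot produce one.
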